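# Two Divergence-Free Flows are Necessary and Sufficient for Approximating Volume-Preserving Diffeomorphisms of the Cube in Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Rouhvarzi and Kratsios showed that a single autonomous flow is not a universal approximator of the homeomorphisms of the cube, while for $d\ge5$ a composition of some unspecified number $K_d$ of flows is. We determine the exact number when the vector fields must be divergence-free, and when they must be gradients. The group-theoretic argument behind $K_d$ applies in neither case.

For $d\ge3$, every compactly supported volume-preserving diffeomorphism of $(0,1)^d$ is a uniform limit of compositions of **two** time-one maps of smooth divergence-free fields supported in the cube. The first field can be supported in a set of arbitrarily small volume. For $d\ge2$, every compactly supported diffeomorphism is a uniform limit of compositions of **two** Euclidean gradient flows. One flow does not suffice in either case. In both approximation statements the fields can be ReLU networks that satisfy the constraint exactly, and for $d\ne4$ the targets can be homeomorphisms. The results are qualitative and give no rate.

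**Keywords:** Incremental Generation; Neural ODEs; Volume-Preserving Flows; Gradient Flows; Universal Approximation.

**MSC (2020):** 41A30, 58D05, 37C10, 37A05.

## 1 Introduction

An *incremental flow-based generator* on $\Omega=(0,1)^d$ is a map

$$\Psi=\operatorname{Flow}(V_G)\circ\cdots\circ\operatorname{Flow}(V_1),\tag{1}$$

where $\operatorname{Flow}(V)$ is the time-one map of an autonomous vector field $V$ supported in the cube. Rouhvarzi and Kratsios (2025) study these models in the uniform distance, which controls every generated sample. They prove that $G=1$ is not universal for $d\ge2$, and that $G\le K_d$ is universal for $d\ge5$.

Their constant comes from a theorem of Burago, Ivanov and Polterovich (2008), and it rests on two facts. A conjugate of a flow is again a flow, and the support of the target can be shrunk and moved off itself. Each fact fails for an important family of generators.

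**Incompressible generators.** Volume-preserving models, such as those of Dinh et al. (2014), need no Jacobian determinant. In (1) they correspond to $\operatorname{div}V_i=0$. No such map shrinks a set, or moves a set of volume greater than $1/2$ off itself.

This difficulty is real. The number of autonomous flows needed to *represent* an area-preserving diffeomorphism of the disc is unbounded (Brandenbursky and Kędra, 2013). The bound of three for Hamiltonian diffeomorphisms of $\mathbb R^{2n}$ (Brandenbursky and Kędra, 2017) uses the infinite volume of the ambient space.

**Gradient generators.** Score-based denoising models move samples along gradients (Song et al., 2021). A conjugate of a Euclidean gradient flow is in general not a Euclidean gradient flow.

The approximation theorems that we know for constrained models allow the number of steps to depend on the target and the accuracy; cf. Zhu et al. (2022), Celledoni et al. (2022) and Agrachev and Kazandjian (2026). The closest structural work is that of Fathi (1980). He proves simplicity of the group of measure-preserving homeomorphisms of a ball, relative to its boundary, in dimension at least three, by repeatedly cutting supports into smaller pieces. His method may well yield some bound on $G$, but we know of no published one.

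> **Question 1.** How far can $K_d$ be lowered, and does the answer change if the fields must be divergence-free or must be gradients?

### 1.1 Main Construction

Our main result (Theorem 2) is that two divergence-free flows suffice for compactly supported volume-preserving diffeomorphisms when $d\ge3$. Proposition 1 shows that this is optimal.

The starting point is the classical commutator trick; cf. Anderson (1958). For any diffeomorphisms $g,h,Z$,

$$\big(h\,gZ\,h^{-1}\big)\circ Z^{-1}=hg\circ\big(Zh^{-1}Z^{-1}\big).\tag{2}$$

If $Z$ and $gZ$ are flows, the left side is a composition of two flows. If $Z$ compresses the support of $h$ into a small set, the right side is close to $hg$. Taking $g=\mathrm{id}$ settles the unconstrained problem, and we claim no novelty for that case.

The new step is to make this compression preserve volume. We place almost all of the volume near one periodic orbit and pull that orbit out of the region being compressed. A flow can then compress what remains while moving almost no mass.

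Several ingredients are borrowed. Equidistributed periodic orbits and changes of measure come from Oxtoby and Ulam (1941) and Lax (1971). Conjugated rational rotations come from Anosov and Katok (1970), and thin tubes in general position appear in Fathi's work.

### 1.2 Secondary Contributions

Theorem 3 shows that two gradient flows suffice for compactly supported diffeomorphisms when $d\ge2$. It uses rapidly oscillating potentials, in the spirit of the wiggly energies of Abeyaratne, Chu and James (1996). Section 4 treats ReLU fields, homeomorphisms for $d\neq4$, and Gaussian noise.

## 2 Preliminaries

### 2.1 Background

Diffeomorphisms and vector fields are $C^\infty$ unless stated otherwise. A **density** is a measure with a smooth positive density function. A diffeomorphism is **$\mu$-flowable** if it is the time-one map of a compactly supported field whose flow preserves $\mu$ at all times. If $\psi$ is $\mu$-flowable, then $k\psi k^{-1}$ is $k_*\mu$-flowable for every diffeomorphism $k$.

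We use four standard facts.

**(F1) Cutting off.** Let $V$ be divergence-free on a convex open set $D$, and let $C\subset U\subset D$ with $C$ compact and $U$ open. Then some divergence-free field with compact support in $U$ equals $V$ near $C$. Indeed, the Poincaré lemma gives $V_i=\sum_j\partial_jA_{ij}$ with $A$ antisymmetric, and one multiplies $A$ by a cutoff. The construction is linear in $V$ and smooth in parameters.

**(F2) Moser (1965).** Suppose two densities on a connected oriented manifold agree outside a compact set and their difference has integral zero. Then the endpoint of a compactly supported isotopy from the identity pushes one to the other.

**(F3) Greene and Shiohama (1979).** There is a volume-preserving diffeomorphism from $\Omega$ onto the open round ball of volume one.

**(F4) Smoothing.** For $d\ne4$, every compactly supported homeomorphism of $\Omega$ is a uniform limit of compactly supported diffeomorphisms of $\Omega$ (Munkres, 1960; Müller, 2014). If it preserves volume, they can be chosen to preserve volume (Oh, 2006; Sikorav, 2007; see Müller, 2014, §5). This fact is used only in Corollary 4.

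### 2.2 Notation

- $\lambda$ is Lebesgue measure, $e_i$ are the standard basis vectors, and $B_r=\{x\in\mathbb R^d:|x|<r\}$.
- $d_\infty(f,g)=\sup_x|f(x)-g(x)|$. Juxtaposition of maps denotes composition.
- The support of a homeomorphism is the closure of the set of points it moves.
- For open $U$, $\operatorname{Diff}(U)$ is the group of diffeomorphisms with compact support in $U$, and $\operatorname{Diff}_\lambda(U)$ is its volume-preserving subgroup. We do not require them to be smoothly isotopic to the identity.

## 3 Main Results

### 3.1 Negative Result: Two Steps are Necessary

The periodic-orbit obstruction used by Bonomo and Varandas (2020), Rouhvarzi and Kratsios (2025) and Liu, Lü and Zuazua (2026) also applies to volume-preserving targets. We record it to show that our theorems are sharp.

**Proposition 1 (One Flow is Not Enough).** *Let $d\ge2$. There are $\varphi\in\operatorname{Diff}_\lambda(\Omega)$ and $\varepsilon_0>0$ such that $d_\infty(\varphi,\operatorname{Flow}(V))\ge\varepsilon_0$ for every Lipschitz field $V$ on $\mathbb R^d$.*

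### 3.2 Positive Results: Two Steps are Sufficient

#### 3.2.1 Divergence-Free Fields

**Theorem 2 (Two Incompressible Flows).** *Let $d\ge3$, $\varphi\in\operatorname{Diff}_\lambda(\Omega)$ and $\varepsilon>0$. There are smooth divergence-free fields $V_1,V_2$, compactly supported in $\Omega$, such that*

$$d_\infty\big(\varphi,\ \operatorname{Flow}(V_2)\circ\operatorname{Flow}(V_1)\big)<\varepsilon.$$

*Moreover, $V_1$ is supported in a smoothly embedded ball of volume less than $\varepsilon$.*

In particular, $\operatorname{Flow}(V_2)$ alone is $\varepsilon$-close to $\varphi$ outside a set of volume less than $\varepsilon$. The obstruction in Proposition 1 can thus be removed by a flow that moves only an $\varepsilon$-fraction of the samples.

The proof, in Appendix B.1, has four steps.

1. Perturb the target so that it has an almost equidistributed periodic orbit and equals a small rotation $g$ outside a ball $B$.
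2. Drag this orbit out of $B$ along disjoint thin tubes. The tubes are successive images of a single tube, so the dragging commutes with the perturbed target except at the two ends of the sequence.
3. Apply (2) with a flow $Z$ that commutes with $g$ and fixes the extracted orbit. Then put almost all the mass near that orbit.
4. The new measure is weakly close to $\lambda$, so a uniformly small change of variables turns it into $\lambda$.

#### 3.2.2 Gradient Fields

**Theorem 3 (Two Gradient Flows).** *Let $d\ge2$, $\varphi\in\operatorname{Diff}(\Omega)$ and $\varepsilon>0$. There are $U_1,U_2\in C_c^\infty(\Omega)$ such that, with $\nabla$ the Euclidean gradient,*

$$d_\infty\big(\varphi,\ \operatorname{Flow}(\nabla U_2)\circ\operatorname{Flow}(\nabla U_1)\big)<\varepsilon.$$

Identity (2) gives one gradient flow and one conjugate of a gradient flow. In Appendix B.2 we imitate the latter by cutting narrow grooves into a potential along its trajectories.

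## 4 Implications: Structure-Preserving Neural ODEs

### 4.1 ReLU Fields and Homeomorphisms

An arbitrary network approximation of a field destroys its constraint. With the right approximation, the constraint is kept exactly.

**Corollary 4 (Two Constrained ReLU Neural ODEs).** *Let $\varepsilon>0$. Let $\varphi\in\operatorname{Diff}(\Omega)$ or, if $d\ne4$, let $\varphi$ be any homeomorphism of $\mathbb R^d$ equal to the identity outside $[0,1]^d$. In each case below there are ReLU MLPs $\Phi_1,\Phi_2$, compactly supported in $\Omega$ and with at most $\lceil\log_2(d+1)\rceil$ hidden layers, such that*

$$d_\infty\big(\varphi,\operatorname{Flow}(\Phi_2)\circ\operatorname{Flow}(\Phi_1)\big)<\varepsilon.$$

1. *If $d\ge3$ and $\varphi$ preserves volume, one can require $\operatorname{div}\Phi_i=0$ almost everywhere. Both flows then preserve volume exactly.*
2. *If $d\ge2$, one can require each $\Phi_i$ to be the gradient of a compactly supported $C^1$ function.*

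### 4.2 Gaussian Noise

**Corollary 5 (Noise-Preserving Generation).** *Let $d\ge3$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Every compactly supported diffeomorphism preserving $\gamma$ is a uniform limit of compositions of two $\gamma$-flowable diffeomorphisms.*

## 5 Conclusion

For compactly supported diffeomorphisms of the cube, the least number of autonomous steps needed for uniform approximation is two. This holds with gradient fields when $d\ge2$, and with divergence-free fields and volume-preserving targets when $d\ge3$.

We do not estimate the sizes or Lipschitz constants of the fields. We also leave open whether boundedly many divergence-free flows are uniformly dense when $d=2$, and whether they give exact factorizations when $d\ge3$.

## Appendix A. Proof of the Negative Result

**Proof of Proposition 1.** By cutting off a half-turn, choose $\psi_1\in\operatorname{Diff}_\lambda(\Omega)$ and $p$ such that $\psi_1(p)\ne p$ and $\psi_1^2=\mathrm{id}$ near $p$. Let $A$ be an invertible diagonal matrix of trace zero. By (F1), some $\psi_2\in\operatorname{Diff}_\lambda(\Omega)$ equals $x\mapsto p+e^A(x-p)$ near $p$ and is the identity near $\psi_1(p)$.

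Put $\varphi=\psi_1\psi_2$, so that $\varphi^2=\psi_2$ near $p$. For a small closed ball $D$ about $p$, we have $\varphi(D)\cap D=\emptyset$. The map $\varphi^2-\mathrm{id}$ has no zero on $\partial D$ and has degree $\pm1$ on $D$.

Every homeomorphism $\Psi$ sufficiently close to $\varphi$ has the same properties. Hence some $x\in D$ satisfies $\Psi^2(x)=x$ and $\Psi(x)\notin D$. If $\Psi=\operatorname{Flow}(V)$, then $\Psi^2$ fixes the whole trajectory from $x$ to $\Psi(x)$. This trajectory crosses $\partial D$, a contradiction. ∎

## Appendix B. Proofs of the Positive Results

### B.1 Divergence-Free Case

Throughout this part, $d\ge3$.

#### B.1.1 Two Commuting Model Flows

Fix radial functions $a\in C_c^\infty(B_{15})$ and $b\in C_c^\infty(B_{11})$, with $a=1$ on $B_{14}$ and $b=7$ on $\overline B_{10}$. Define

$$X=2\pi a\,(-x_2,x_1,0,\dots,0),$$

$$Y=\Big(-\tfrac12x_1\partial_3b,\ -\tfrac12x_2\partial_3b,\ b+\tfrac12(x_1\partial_1b+x_2\partial_2b),\ 0,\dots,0\Big).$$

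Both fields are divergence-free. They commute, because $Y$ is invariant under rotations of the $(x_1,x_2)$-plane and is supported where $X$ generates those rotations.

For an integer $n\ge2$, to be chosen later, put

$$g=\operatorname{Flow}(X/n),\qquad Z=\operatorname{Flow}(Y),\qquad B=B_3,\qquad z=2e_1,\qquad c=12e_1.$$

Let $\alpha$ be the segment from $z$ to $c$.

The map $g$ preserves every $B_r$, and on $B_{14}$ it is the rotation by $2\pi/n$. On $\overline B$ we have $Z^{\pm1}(x)=x\pm7e_3$. The map $Z$ multiplies $(x_1,x_2)$ by a positive scalar, so it preserves the polar angle.

It follows that, for every $n$,

$$Z(\overline B\cup\alpha)\ \text{ is disjoint from }\ \overline B\cup\bigcup_{0<j<n}g^j(\alpha).\tag{3}$$

Indeed, $Z(\overline B)$ lies in $\{x_3\ge4\}$. The arc $Z(\alpha)$ misses $\overline B$ because $Z^{-1}(\overline B)$ misses $\alpha$. It misses $g^j(\alpha)$ because their polar angles differ.

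The error term in (2) will be supported near the compact set

$$K=\alpha\cup Z(\overline B\cup\alpha).$$

This set does not depend on $n$. It misses both $\overline B_1$ and the ray $\{-te_3:t\ge0\}$.

#### B.1.2 A Periodic Orbit with Disjoint Tails

**Lemma 6.** *Let $f\in\operatorname{Diff}_\lambda(B_1)$ and $\delta>0$. Let $\mathcal W$ be a weakly open neighbourhood of the uniform probability measure on $B_1$. There are $n\ge2$ and $F\in\operatorname{Diff}_\lambda(B_{15})$ such that:*

1. *$Fg^{-1}\in\operatorname{Diff}_\lambda(B)$ and $d_\infty(F,f)<6\delta$;*
2. *$F^n=\mathrm{id}$ near $z$, and the uniform measure on $\{F^j(z):0\le j<n\}$ belongs to $\mathcal W$;*
3. *the arcs $F^j(\alpha)$, $0\le j<n$, are pairwise disjoint.*

**Proof.**

*Step 1: an equidistributed chain.* Call a finite sequence in $B$ a *chain* if each term is at distance less than $\delta$ from the image under $f$ of the preceding term.

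Any two points of $B$ are joined by a chain. To see this, let $S$ be the set reachable from a given point in at least one step. It is open and nonempty. If $y\in\overline S\cap B$, Poincaré recurrence gives a recurrent point of $S$ within $\delta/2$ of $y$. Its orbit later comes within $\delta$ of $y$, so $y\in S$. Since $B$ is connected, $S=B$.

Partition $B_1$ into Borel sets $P_1,\dots,P_m$ of equal volume and choose $p_i\in P_i$. Take the partition so fine that all $P_i$ and $f(P_i)$ have diameter less than $\delta/2$, and that the uniform measure on the $p_i$ belongs to $\mathcal W$.

The matrix $\big(\lambda(f(P_i)\cap P_j)\big)_{ij}$ is a multiple of a doubly stochastic matrix. By Birkhoff's theorem, some permutation $\pi$ satisfies $f(P_i)\cap P_{\pi(i)}\ne\emptyset$ for all $i$. Each cycle of $\pi$ gives a closed chain through the corresponding $p_i$.

Start at $z$, visit these cycles in turn along fixed connecting chains, run $M$ times around each, and return to $z$. This gives a chain $z_0=z,z_1,\dots,z_n=z$. For large $M$, its empirical measure belongs to $\mathcal W$, and $n$ is so large that $d_\infty(fg,f)<\delta$.

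These conditions are open. After moving $z_1,\dots,z_{n-1}$ slightly, we may therefore assume that they are distinct and lie off $\alpha$.

*Step 2: closing the chain.* The points $y_j=fg(z_j)$, $0\le j<n$, are distinct points of $B$, and $|y_j-z_{j+1}|<2\delta$. Choose generic points $w_j$ near the midpoints of $[y_j,z_{j+1}]$. Since $d\ge3$, the segments $[y_j,w_j]$ are pairwise disjoint, and so are the segments $[w_j,z_{j+1}]$.

Apply (F1) to constant fields in thin disjoint neighbourhoods of the first family, and then of the second. We obtain $p\in\operatorname{Diff}_\lambda(B)$ with $p(y_j)=z_{j+1}$ and $d_\infty(p,\mathrm{id})<4\delta$.

Put $F=pfg$. Then $F(z_j)=z_{j+1}$ and $d_\infty(F,f)<5\delta$. The remaining steps compose $F$ on the left with finitely many arbitrarily small elements of $\operatorname{Diff}_\lambda(B)$, so they preserve assertion 1.

*Step 3: trivializing the return map.* Let $\psi$ be the germ of $F^n$ at $z$, in coordinates centred at $z$. The volume-preserving germs $t^{-1}\psi(tx)$ join $\psi$ smoothly to $D\psi(0)\in SL_d(\mathbb R)$, and this group is connected. So $\psi$ is generated by a time-dependent divergence-free field defined near $z$ and vanishing at $z$.

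By (F1), $\psi$ is the germ of some $q\in\operatorname{Diff}_\lambda(D)$, where $D$ is an arbitrarily small ball about $z$ whose closure misses the other $z_j$. Replace $F$ by $q^{-1}F$. Assertion 2 now holds.

*Step 4: separating the arcs.* Suppose that $\alpha,\dots,F^{j-1}(\alpha)$ are pairwise disjoint, where $1\le j<n$. Then $F^j(\alpha)$ misses $F^i(\alpha)$ for $1\le i<j$. Consider the compact set $C=\alpha\cap F^j(\alpha)$.

We have $C\subset B$, because $F$ preserves $B$, equals $g$ outside $B$, and $\alpha\cap g^j(\alpha)=\emptyset$. Also, $C$ contains no $z_i$: the only one on $\alpha$ is $z_0$, and the only one on $F^j(\alpha)$ is $z_j$.

Choose an open neighbourhood $U\subset B$ of $C$ that misses all the $z_i$ and the arcs $F^i(\alpha)$, $1\le i<j$. For small $v\in\mathbb R^d$, (F1) gives $p_v\in\operatorname{Diff}_\lambda(U)$ equal to translation by $v$ on a fixed neighbourhood of $C$, with $p_v\to\mathrm{id}$ as $v\to0$.

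The difference set $\alpha-F^j(\alpha)$ is a smooth image of a square, so it has measure zero in $\mathbb R^d$. For a small $v$ outside it, $p_vF^j(\alpha)$ misses $\alpha$. Replace $F$ by $p_vF$. This preserves the earlier arcs and assertion 2, and makes the next arc disjoint from them. Induction gives assertion 3. ∎

#### B.1.3 Two Flows for a Weighted Volume

The next lemma is the core of the proof.

**Lemma 7.** *Let $n,F$ be as in Lemma 6, and let $O$ be an open neighbourhood of $K$. There are $A_1,A_2\in\operatorname{Diff}(B_{15})$ and $E\in\operatorname{Diff}(O)$ with*

$$A_2A_1=FE.$$

*There are also smooth probability measures $\nu$, supported in $B$ and arbitrarily weakly close to the uniform measure on the orbit of $z$, with the following property. For every $\eta>0$, both $A_i$ are $(\eta\lambda+\nu)$-flowable by fields supported in $B_{15}$. The field for $A_1$ is supported in an embedded ball of $(\eta\lambda+\nu)$-measure $\eta\lambda(B_{11})$.*

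**Proof.**

*Step 1: extracting the orbit.* By (3), Lemma 6 and compactness, $\alpha$ has an open neighbourhood $N\subset B_{13}$ such that:

- $N\cup Z(B\cup N)\subset O$;
- the sets $N_j=F^j(N)$, $0\le j<n$, are pairwise disjoint;
- $Z(B\cup N)$ misses $B$ and misses $g^j(N)$ for $0<j<n$.

Since $F$ preserves $B$ and equals $g$ outside it,

$$F^j(N)\subset B\cup g^j(N)\qquad(0\le j\le n).\tag{4}$$

By (F1), choose $\kappa\in\operatorname{Diff}_\lambda(N)$ with $\kappa(c)=z$. Put

$$\kappa_j=F^j\kappa F^{-j},\qquad k=\kappa_0\kappa_1\cdots\kappa_{n-1}.$$

The factors of $k$ have disjoint supports, so they commute. The points $c_j=g^j(c)=F^j(c)\in N_j$ satisfy $k(c_j)=F^j(z)$.

Since $FkF^{-1}=\kappa_1\cdots\kappa_n$, all but two factors cancel in $k^{-1}Fk$. Thus

$$k^{-1}Fk=\kappa_0^{-1}\kappa_nF=hg,\qquad\text{where }h=\kappa_0^{-1}\kappa_n\,(Fg^{-1}).\tag{5}$$

As $g^n=\mathrm{id}$ on $N$, inclusion (4) gives $h\in\operatorname{Diff}_\lambda(B\cup N)$.

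We claim that $h$ is the identity near every $c_j$. For $0<j<n$, this holds because $c_j\notin B\cup N$. For $j=0$, note that $F^n$ is the identity both near $c$ and near $\kappa(c)=z$. Hence $\kappa_n=F^n\kappa F^{-n}$ equals $\kappa_0$ near $c$. Also $Fg^{-1}$ is the identity there, which proves the claim.

*Step 2: the factorization.* Define

$$A_1=kZ^{-1}k^{-1},\qquad A_2=(kh)(gZ)(kh)^{-1},\qquad E=(kZ)h^{-1}(kZ)^{-1}.$$

Identities (2) and (5) give $A_2A_1=FE$.

The support of $E$ lies in $kZ(B\cup N)$. By (4) and the choice of $N$, the set $Z(B\cup N)$ misses $N_1,\dots,N_{n-1}$. So $k$ agrees with $\kappa$ on it, and

$$kZ(B\cup N)\subset N\cup Z(B\cup N)\subset O.$$

*Step 3: loading the orbit.* Let $T$ be the open $\tfrac12$-neighbourhood of the circle traced by $c$ under the flow of $X$. It is a rotation-invariant solid torus in $B_{13}\setminus\overline B_{11}$.

Let $\nu_0$ be a $g$-invariant probability measure with a smooth nonnegative density function, supported in small balls about the $c_j$. Choose these balls inside $T$ and so small that $h$ is the identity on them. Put $\mu=\eta\lambda+\nu_0$.

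Then $h$ preserves $\mu$. The flow of $Y$ preserves $\mu$ too, since it is stationary on $T$. Hence $Z^{-1}$ is $\mu$-flowable.

The flow of $X$ does not preserve $\nu_0$, but $gZ$ is nevertheless $\mu$-flowable. Let $\bar\nu_0$ be the average of $\nu_0$ over all rotations of the $(x_1,x_2)$-plane, and put $\bar\mu=\eta\lambda+\bar\nu_0$. The flow of $X/n+Y$ preserves $\bar\mu$, and its time-one map is $gZ$.

On $T$, the map $g$ generates a free action of a cyclic group of order $n$. Both $\mu$ and $\bar\mu$ descend to the connected quotient. There they agree outside a compact set and have equal mass. Apply (F2) on the quotient and lift the isotopy. This gives $q\in\operatorname{Diff}(T)$ with $qg=gq$ and $q_*\bar\mu=\mu$.

The maps $q$ and $Z$ commute because their supports are disjoint. Therefore $gZ=q(gZ)q^{-1}$ is $\mu$-flowable.

Finally, put $\nu=k_*\nu_0$. Since $k$ preserves $\lambda$, both $A_1$ and $A_2$ are flowable for $k_*\mu=\eta\lambda+\nu$. All the maps and fields used are supported in $B_{15}$. As the balls about the $c_j$ shrink, $\nu$ concentrates on the orbit of $z$, with mass $1/n$ near each point. The field for $A_1$ is supported in $k(B_{11})$, and $\nu_0(B_{11})=0$. ∎

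#### B.1.4 Returning to Lebesgue Measure

We need a uniformly small version of Moser's theorem. Statements of this kind underlie the work of Oh (2006) and Sikorav (2007). We include a proof.

**Lemma 8.** *For every $\varepsilon>0$ there are $\tau>0$ and finitely many continuous functions $\psi_u:[0,1]^d\to[0,1]$ with the following property. Let $\mu$ be a probability density on $\Omega$ that equals $\lambda$ outside a compact set and satisfies*

$$\Big|\int\psi_u\,d(\mu-\lambda)\Big|<3\tau\quad\text{for all }u.$$

*Then $\sigma_*\mu=\lambda$ for some $\sigma\in\operatorname{Diff}(\Omega)$ with $d_\infty(\sigma,\mathrm{id})<\varepsilon$.*

**Proof.** Let $u$ range over a grid in $[0,1]^d$ of mesh $\ell$, where $2^{d+1}\sqrt d\,\ell<\varepsilon$. Put $U_u=u+(-\ell,\ell)^d$. Sorting the coordinates of $u/\ell$ by parity divides these cubes into $2^d$ families, each consisting of disjoint cubes.

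Take a smooth partition of unity $(\psi_u)$ on $[0,1]^d$, with $\psi_u$ supported in $U_u$ and positive where $|x-u|_\infty\le\ell/2$. For neighbouring grid points $u,v$, fix a smooth function $\beta_{uv}=\beta_{vu}\ge0$ of integral one, compactly supported in $\Omega\cap\{\psi_u\psi_v>0\}$.

Let $\rho$ be the density function of $\mu$, and put $m_u=\int\psi_u(\rho-1)\,d\lambda$. These numbers sum to zero. Routing them along a spanning tree of the grid gives numbers $t_{uv}=-t_{vu}$, indexed by neighbours, with

$$\sum_vt_{uv}=m_u,\qquad |t_{uv}|\le\sum_w|m_w|.$$

Choose $\tau$ so small that the hypothesis forces $\sum_u|t_{uv}|\beta_{uv}\le\psi_v/2$ for every $v$. This choice does not depend on $\mu$.

The functions

$$\theta_u=\psi_u(\rho-1)-\sum_vt_{uv}\beta_{uv}$$

are compactly supported in $U_u\cap\Omega$, have integral zero, and sum to $\rho-1$. For every set $S$ of grid points,

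$$1+\sum_{u\in S}\theta_u=\rho\sum_{u\in S}\psi_u+\sum_{v\notin S}\Big(\psi_v-\sum_{u\in S}t_{uv}\beta_{uv}\Big)>0.$$

We can therefore pass from $\rho$ to $1$ by removing the $\theta_u$ one parity family at a time, applying (F2) in each box $U_u\cap\Omega$. Each of the $2^d$ stages moves points by at most $2\sqrt d\,\ell$. ∎

**Proof of Theorem 2.** Fix $\varepsilon>0$, and take $\tau$ and $(\psi_u)$ from Lemma 8.

*Choice of coordinates.* Combining (F3) with a radial change of variables, choose a diffeomorphism $\Theta:\mathbb R^d\to\Omega$ with constant Jacobian on $B_1$ such that

$$\operatorname{supp}\varphi\subset\Theta(B_1),\qquad\lambda(\Theta(B_1))>1-\tau.$$

Then $f=\Theta^{-1}\varphi\Theta$ belongs to $\operatorname{Diff}_\lambda(B_1)$.

The complement of $\overline B_1\cup\{-te_3:t\ge0\}$ contains $K$. In polar coordinates it is $(1,\infty)\times(S^{d-1}\setminus\{-e_3\})$, so it is diffeomorphic to $\mathbb R^d$. A compactly supported diffeomorphism of this set can therefore shrink $K$ into any neighbourhood of one of its points.

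Precompose $\Theta$ with such a map. This changes neither $\Theta|_{B_1}$ nor $f$, and gives an open set $O\supset K$ with $\operatorname{diam}\Theta(O)<\varepsilon$.

*The two flows.* The map $\Theta$ is uniformly continuous on $\overline B_{15}$. It pushes the uniform measure on $B_1$ to a probability measure whose integral of each $\psi_u$ differs from $\int\psi_u\,d\lambda$ by less than $\tau$. Apply Lemmas 6 and 7 with $\delta$ and $\mathcal W$ so small that

$$d_\infty(\Theta F\Theta^{-1},\varphi)<\varepsilon,\qquad\Big|\int\psi_u\,d(\Theta_*\nu-\lambda)\Big|<2\tau\quad\text{for all }u.\tag{6}$$

*The measure.* Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Theta(B_{15})$. Define

$$\hat\mu=(1-\zeta)\lambda+s\,\zeta\,\Theta_*(\eta\lambda+\nu),$$

where $s\in(0,1)$ makes the total mass one. This is a density equal to $\lambda$ outside a compact set. Both maps $\Theta A_i\Theta^{-1}$ are $\hat\mu$-flowable, because their fields are supported where $\zeta=1$.

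As $\eta\to0$, we have $s\to\int\zeta\,d\lambda>1-\tau$. Fix $\eta$ so small that $s>1-\tau$ and $\eta\lambda(B_{11})<\varepsilon$.

Since $\hat\mu\ge s\,\Theta_*\nu$, the integrals of $\psi_u$ against $\hat\mu$ and $\Theta_*\nu$ differ by at most $1-s<\tau$. By (6) and Lemma 8, there is $\sigma\in\operatorname{Diff}(\Omega)$ with $\sigma_*\hat\mu=\lambda$ and $d_\infty(\sigma,\mathrm{id})<\varepsilon$.

*Conclusion.* The maps $(\sigma\Theta)A_i(\sigma\Theta)^{-1}$ are $\lambda$-flowable. They thus equal $\operatorname{Flow}(V_i)$ for smooth divergence-free fields $V_i$ compactly supported in $\Omega$. The field $V_1$ is supported in an embedded ball of volume $s\eta\lambda(B_{11})<\varepsilon$. Finally,

$$\operatorname{Flow}(V_2)\circ\operatorname{Flow}(V_1)=\sigma\circ(\Theta F\Theta^{-1})\circ(\Theta E\Theta^{-1})\circ\sigma^{-1}.$$

Each of $\sigma$, $\sigma^{-1}$ and $\Theta E\Theta^{-1}$ moves points by less than $\varepsilon$. By (6), the composition is within $2\varepsilon(1+\operatorname{Lip}\varphi)$ of $\varphi$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

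### B.2 Gradient Case

The notation of Appendix B.1 is not used here.

**Proof of Theorem 3.**

*Step 1: reduction.* Choose a closed cube $Q\subset\Omega$ with $\operatorname{supp}\varphi$ in its interior. After translating coordinates, we may assume that

$$0\in\operatorname{int}Q,\qquad\operatorname{supp}\varphi\subset H=\{x_1>0\}.$$

Fix $0<\rho<\varepsilon/6$ with $\overline B_{2\rho}\subset\operatorname{int}Q\setminus\operatorname{supp}\varphi$.

Choose $u_0\in C_c^\infty(\Omega)$ equal to $-L|x|^2/2$ near $Q$. Take $L$ so large that $T=\operatorname{Flow}(\nabla u_0)$ maps $Q$ into $B_\rho$. Let $Y=\varphi_*\nabla u_0$. Then

$$\operatorname{Flow}(Y)\circ\operatorname{Flow}(-\nabla u_0)=\varphi\circ(T\varphi^{-1}T^{-1}).$$

The last factor is supported in $B_\rho$, where $\varphi$ is the identity. So this composition is within $2\rho$ of $\varphi$. It remains to find $U\in C_c^\infty(\Omega)$ with

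$$d_\infty\big(\operatorname{Flow}(\nabla U),\operatorname{Flow}(Y)\big)\le4\rho.\tag{7}$$

*Step 2: the potential.* For $x\in H$, write $\xi=\varphi^{-1}(x)$ and set

$$s=-L^{-1}\log|\xi|,\qquad y=(\xi_2,\dots,\xi_d)/\xi_1.$$

These are global coordinates on $H$, and $Y=\partial_s$ on $H\cap Q$.

The function $|Y|^2-\langle Y,\nabla u_0\rangle$ vanishes outside $\operatorname{supp}\varphi$. Integrate it in $s$ from $-\infty$. The result vanishes outside the cone $\{tx:x\in\operatorname{supp}\varphi,\ 0<t\le1\}$. Multiply it by a cutoff that vanishes near $0$ and equals one outside $B_{\rho/2}$.

We obtain $v\in C_c^\infty(H\cap\operatorname{int}Q)$ such that $u=u_0+v$ satisfies

$$\langle\nabla u,Y\rangle=|Y|^2\quad\text{on }Q\setminus B_\rho.$$

Choose $\chi\in C_c^\infty(H\cap\operatorname{int}Q)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}v\cup\operatorname{supp}\varphi$. Then $|\nabla u-Y|\le C\chi$. For small $\eta>0$, put

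$$U=u+\eta\,\chi\,w(y/\eta^2),\qquad w(y)=\sum_{i=1}^{d-1}\cos y_i.$$

From now on, constants do not depend on $\eta$ or on the trajectory considered. Since $y$ is constant along $Y$ in $H\cap Q$,

$$\langle\nabla U,Y\rangle=|Y|^2+O(\eta)\quad\text{on }Q\setminus B_\rho.\tag{8}$$

On $\partial B_\rho$ we have $Y=-Lx$. By (8), $\overline B_\rho$ is forward invariant under $\nabla U$ for small $\eta$. The cube $Q$ is forward invariant too, since $U=u_0$ near its boundary.

*Step 3: transverse motion.* Let $x(t)$ and $\bar x(t)$ be trajectories of $\nabla U$ and $Y$ with the same initial point. They agree until they meet $\operatorname{supp}\chi$. If they first meet it in $\overline B_\rho$, both remain in that ball. Otherwise, restart the clock at the meeting time, so that at most one unit of time remains.

Stop when this time runs out, when $x(t)$ reaches $\overline B_\rho$, or when $|y(t)-y(0)|=1$, whichever comes first. Call the stopping time $t_*$. Until then, $x(t)$ lies in a fixed compact subset of $H$, on which $M=Dy\,Dy^{\mathsf T}$ is uniformly positive definite.

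Write $P(t)=(\nabla w)(y(t)/\eta^2)$, which is bounded. Then

$$\dot y=r+\eta^{-1}\chi MP,\qquad|r|\le C(\chi+\eta).\tag{9}$$

Let $J=\int_0^{t_*}\chi|P|^2dt$. Since $P\cdot\dot y=\eta^2\frac{d}{dt}w(y/\eta^2)$, equation (9) and the Cauchy–Schwarz inequality give

$$\eta^{-1}J\le C\eta^2+C\int_0^{t_*}(\chi|P|+\eta)\,dt\le C(\sqrt J+\eta).$$

Consequently,

$$J\le C\eta^2,\qquad\int_0^{t_*}|\dot x|\,dt\le C+C\eta^{-1}\sqrt J\le C.\tag{10}$$

Now $P_i^2=\sin^2(y_i/\eta^2)$, so for $t\le t_*$,

$$\int_0^tP_i^2\,\dot y_i=\tfrac12\big(y_i(t)-y_i(0)\big)+O(\eta^2).$$

By (9) and (10), the left side has absolute value at most $C(J+\eta+\eta^{-1}J)\le C\eta$. Therefore

$$|y(t)-y(0)|\le C\eta\qquad(t\le t_*).\tag{11}$$

In particular, the third stopping condition never occurs when $\eta$ is small.

*Step 4: longitudinal motion.* Take the inner product of $\dot x=\dot s\,Y+\sum_i\dot y_i\,\partial_{y_i}$ with $Y$. By (8),

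$$\dot s=1+O(\eta)-a(x)\cdot\dot y,\qquad a_i=\frac{\langle\partial_{y_i},Y\rangle}{|Y|^2}.$$

The functions $a_i$ are smooth on the compact set under consideration. Integration by parts, with (10) and (11), gives

$$\int_0^ta(x)\cdot\dot y=a(x(t))\cdot\big(y(t)-y(0)\big)-\int_0^t(Da(x)\,\dot x)\cdot\big(y-y(0)\big)=O(\eta).$$

Hence $s(t)=s(0)+t+O(\eta)$. The point $\bar x(t)$ has coordinates $(s(0)+t,\,y(0))$, so $|x(t)-\bar x(t)|\le C\eta$ up to time $t_*$.

Take $\eta$ so small that $C\eta<\rho$. If $x(t_*)\in\overline B_\rho$, both trajectories stay in $B_{2\rho}$ afterwards. Otherwise $t_*$ is the final time. In both cases (7) holds, and we take $U_1=-u_0$ and $U_2=U$. ∎

## Appendix C. Proofs of Corollaries

**Proof of Corollary 4.** If $\varphi$ is a homeomorphism, conjugate it by a dilation of ratio slightly less than one about the centre of the cube. This changes it arbitrarily little, puts its support inside $\Omega$, and keeps it volume-preserving if it was. By (F4), we may then assume that $\varphi$ is smooth.

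By Theorems 2 and 3 and Grönwall's inequality, it suffices to approximate each smooth field uniformly by a ReLU field satisfying the same constraint.

Let $S$ be a box spline with $d+2$ directions, any $d$ of which are linearly independent. It has compact support and integral one, is $C^1$, and is piecewise quadratic with finitely many polyhedral pieces (de Boor, Höllig and Riemenschneider, 1993).

Convolve a function in $C_c^\infty(\Omega)$ with a small normalized dilate of $S$, and replace the convolution by a Riemann sum. This approximates the function in $C^1$ by a $C^1$ piecewise quadratic function compactly supported in $\Omega$.

For a gradient field, apply this approximation to its potential. For a divergence-free field, the vanishing of $H_c^{d-1}(\Omega)$ gives $V_i=\sum_j\partial_jA_{ij}$ with $A$ antisymmetric and compactly supported in $\Omega$. Approximate the entries $A_{ij}$ with $i<j$, and extend antisymmetrically.

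In both cases the resulting field is continuous, piecewise affine with finitely many pieces, and satisfies the constraint exactly. Every such map is a ReLU MLP with at most $\lceil\log_2(d+1)\rceil$ hidden layers (Arora et al., 2018). ∎

**Proof of Corollary 5.** Applying the Gaussian distribution function in each coordinate gives a diffeomorphism $\Gamma:\mathbb R^d\to\Omega$ with $\Gamma_*\gamma=\lambda$. The conjugate of the target by $\Gamma$ preserves volume and is compactly supported in an open cube $\Omega'$ with $\overline{\Omega'}\subset\Omega$. Apply Theorem 2, rescaled to $\Omega'$, and conjugate back. The convergence remains uniform because $\Gamma^{-1}$ is uniformly continuous on $\overline{\Omega'}$. ∎

## References

R. Abeyaratne, C. Chu and R. D. James. Kinetics of materials with wiggly energies. *Philosophical Magazine A*, 73, 1996.

A. Agrachev and B. Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939, 2026.

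R. D. Anderson. The algebraic simplicity of certain groups of homeomorphisms. *American Journal of Mathematics*, 80, 1958.

D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Transactions of the Moscow Mathematical Society*, 23, 1970.

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

W. Bonomo and P. Varandas. Continuous flows generate few homeomorphisms. *Proceedings of the Edinburgh Mathematical Society*, 2020.

C. de Boor, K. Höllig and S. Riemenschneider. *Box Splines*. Springer, 1993.

M. Brandenbursky and J. Kędra. On the autonomous metric on the group of area-preserving diffeomorphisms of the 2-disc. *Algebraic & Geometric Topology*, 13, 2013.

M. Brandenbursky and J. Kędra. The autonomous norm on $\mathrm{Ham}(\mathbb R^{2n})$ is bounded. *Annales mathématiques du Québec*, 41, 2017.

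D. Burago, S. Ivanov and L. Polterovich. Conjugation-invariant norms on groups of geometric origin. *Advanced Studies in Pure Mathematics*, 52, 2008.

E. Celledoni, D. Murari, B. Owren, C.-B. Schönlieb and F. Sherry. Dynamical systems' based neural networks. arXiv:2210.02373, 2022.

L. Dinh, D. Krueger and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

A. Fathi. Structure of the group of homeomorphisms preserving a good measure on a compact manifold. *Annales Scientifiques de l'École Normale Supérieure*, 13, 1980.

R. E. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Transactions of the AMS*, 255, 1979.

P. D. Lax. Approximation of measure preserving transformations. *Communications on Pure and Applied Mathematics*, 24, 1971.

Q. Liu, Q. Lü and E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.

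J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 120, 1965.

S. Müller. Uniform approximation of homeomorphisms by diffeomorphisms. *Topology and its Applications*, 178, 2014. arXiv:0901.1002.

J. Munkres. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. *Annals of Mathematics*, 72, 1960.

Y.-G. Oh. $C^0$-coerciveness of Moser's problem and smoothing area preserving homeomorphisms. arXiv:math/0601183, 2006.

J. C. Oxtoby and S. M. Ulam. Measure-preserving homeomorphisms and metrical transitivity. *Annals of Mathematics*, 42, 1941.

H. Rouhvarzi and A. Kratsios. Incremental generation is necessity and sufficient for universality in flow-based modelling. arXiv:2511.09902, 2025. Later retitled *Autonomous-Flow-Based Generation*.

J.-C. Sikorav. Approximation of a volume-preserving homeomorphism by a volume-preserving diffeomorphism. Preprint, 2007.

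Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

A. Zhu, P. Jin and Y. Tang. Approximation capabilities of measure-preserving neural networks. *Neural Networks*, 147, 2022.
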